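# On the Exact Threshold of the Security vs Privacy Trade-off for Chi-Squared Attack Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the linear Gaussian interconnected systems of Katewa, Anguluri and Pasqualetti, in which a subsystem runs a $\chi^2$ attack detector on its own outputs and on privatized outputs of its neighbors. In this model, more privacy lowers both the degrees of freedom $q$ and the signal to noise ratio (SNR) $a^{\mathsf T}\Lambda a$ of an attack $a$, so detection may become worse or better. We determine exactly when each outcome occurs. Take two sets of privacy mechanisms, ordered or not, each of which leaves some attack detectable. At a common false alarm probability, the first detects every attack at least as well as the second if and only if $\Lambda_1\ge\rho\Lambda_2$, for an explicit scalar $\rho$. It does so at all false alarm probabilities if and only if $\Lambda_1/q_1\ge\Lambda_2/q_2$. Further, the ranking of the two sets changes at most once as an attack is scaled up. The proofs rest on a concavity theorem for the SNR that a $\chi^2$ test needs in order to match a $\chi^2$ test of the same size with fewer degrees of freedom.

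## 1. Introduction

A subsystem of a large network cannot always distinguish an attack from the influence of its neighbors. Measurements supplied by the neighbors reduce this ambiguity, but they also disclose the neighbors' states. Katewa, Anguluri and Pasqualetti [1] modeled this conflict by letting each neighbor withhold some outputs and add noise to the others. Their main result [1, Theorem 5.1] states that a more private mechanism gives the local $\chi^2$ detector no more degrees of freedom and no larger SNR, and it bounds the ratio of the two SNRs by generalized eigenvalues.

Fewer degrees of freedom help the detector, while a smaller SNR hurts it. Hence, that theorem does not say which mechanism detects better. The accompanying condition [1, Theorem 5.2] is the inequality between the two detection probabilities itself, and it depends on the unknown attack. A guarantee for all attacks is given only when both mechanisms share the same subspace of measurements [1, Corollary 5.3]. In this paper, we obtain a necessary and sufficient condition for such a guarantee, with no restriction on the subspaces.

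**Related Work:** Trade-offs between privacy noise and attack detection are studied in [2] using Fisher information, and in [3] using mutual information. The mechanisms in these works add noise and leave the dimension of the data unchanged. In [4], concentration bounds give sufficient conditions for a centralized $\chi^2$ detector to outperform a bank of local ones, and conversely. These conditions depend on the attack.

In statistics, Das Gupta and Perlman [5] showed that the power of $F$ and $\chi^2$ tests decreases with the (numerator) degrees of freedom, and studied the additional noncentrality that compensates for the loss. The ratio of the noncentralities at equal power also appears in the Pitman efficiency of $\chi^2$ tests [6]. Perlman [7] compares Hotelling tests of different dimensions for sufficiently weak and sufficiently strong signals, and we use the same expansion at zero SNR. We claim no novelty for the break-even curve, its monotonicity or its limiting slopes. Our contribution is its concavity, which turns a weak-signal comparison into a global one, and for which we know of no earlier proof. The argument uses van Zwet's convex ordering of gamma distributions [8], together with his method of counting the crossings of a curve with straight lines.

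**Contributions:** First, we prove that the break-even curve of two $\chi^2$ tests is strictly concave, for every false alarm probability and all degrees of freedom $q_1>q_2\ge1$ (Theorem 3.3). Second, for any two sets of mechanisms that leave some attack detectable, we reduce the comparison over all attacks to a single matrix inequality, and we identify the attacks for which the ranking is reversed (Theorem 4.1). For the ordered mechanisms of [1], this gives the exact threshold on the eigenvalue $\mu_{\min}$ of [1, Theorem 5.1]. Third, when $q_1>q_2$, we give an exact condition for attacks that lie in a given subspace and exceed a given energy (Theorem 4.4).

**Mathematical notation:** The pseudo-inverse of $A$ is $A^+$, and inequalities between symmetric matrices are in the semidefinite sense. We write $(b)_j=b(b+1)\cdots(b+j-1)$, and $G_\nu$ for the gamma distribution function with shape $\nu$ and unit scale. A real function $f$ *has the pattern* $(\epsilon_1,\dots,\epsilon_m)$, where the $\epsilon_i$ are signs, if $\epsilon_if(\xi_i)>0$ at some points $\xi_1<\dots<\xi_m$. Patterns of a derivative are always deduced using the mean value theorem.

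## 2. Problem Formulation

We use the model of [1]. Subsystem $i\in\{1,\dots,N\}$ evolves as
$$
x_i(k+1)=A_ix_i(k)+B_ix_{-i}(k)+a_i(k)+w_i(k),\qquad y_i(k)=C_ix_i(k)+v_i(k),
$$
where $x_{-i}$ stacks the states of the other subsystems and $a_i$ is an unknown deterministic attack. The initial states and the white noises are mutually independent, zero-mean and Gaussian, with $\Sigma_{w_i}>0$ and $\Sigma_{v_i}>0$. Subsystem $i$ releases
$$
\mathcal M_i:\qquad \tilde y_i(k)=S_iy_i(k)+\tilde r_i(k),
$$
where $S_i$ has full row rank and $\tilde r_i$ is an independent zero-mean white Gaussian noise with covariance $\Sigma_{\tilde r_i}\ge0$. Each subsystem knows its own model and the parameters $C_j,S_j,\Sigma_{v_j},\Sigma_{\tilde r_j}$ of the others.

Over a horizon $T$, the information matrix of the released data about the states of Subsystem $i$ is
$$
\tilde H_i=I_T\otimes (S_iC_i)^{\mathsf T}\big(S_i\Sigma_{v_i}S_i^{\mathsf T}+\Sigma_{\tilde r_i}\big)^{-1}S_iC_i .
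$$
The matrix $\mathcal P_i=\tilde H_i^+\tilde H_i$ projects on the estimable component, whose error covariance is $\tilde H_i^+$.

**Definition 1 (Privacy ordering [1]).** $\mathcal M_i^{(2)}$ is *more private* than $\mathcal M_i^{(1)}$ if $\mathrm{Im}((S_i^{(2)})^{\mathsf T})\subseteq \mathrm{Im}((S_i^{(1)})^{\mathsf T})$ and $(\tilde H_i^{(2)})^+\ge \mathcal P_i^{(2)}(\tilde H_i^{(1)})^+\mathcal P_i^{(2)}$. $\square$

We compare the detection performance of Subsystem 1 under two sets of mechanisms $\mathcal M^{(k)}=\{\mathcal M_j^{(k)}\}_{j\neq1}$, $k=1,2$. We call the sets *ordered* if $\mathcal M_j^{(2)}$ is more private than $\mathcal M_j^{(1)}$ for every $j\ne1$. The ordering is assumed only where stated.

## 3. Local attack detection

In this section, we recall the detector of [1], and then study how much SNR compensates for additional degrees of freedom.

### 3.1. Measurement processing and testing

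Stack the local outputs at times $1,\dots,T$ in $y_L$. Stack the received outputs, the signal $x_{-1}$ and the attack $a_1$ at times $0,\dots,T-1$ in $y_R$, $x$ and $a\in\mathbb R^{n_1T}$, where $n_1$ is the dimension of $x_1$. Then
$$
y_L=F_xx+F_aa+v_L,\qquad y_R=Hx+v_R .
$$
Here $F_a$ is block lower triangular with $(i,j)$ block $C_1A_1^{i-j}$, $F_x=F_a(I_T\otimes B_1)$, and $H=I_T\otimes\mathrm{diag}(S_2C_2,\dots,S_NC_N)$. The noises $v_L,v_R$ are independent and Gaussian, with known covariances $\Sigma_L,\Sigma_R>0$.

Let $\tilde H=H^{\mathsf T}\Sigma_R^{-1}H$, and let the columns of $M$ be a basis of $\mathrm{Null}\big([F_x(I-\tilde H^+\tilde H)]^{\mathsf T}\big)$. The signal $x$ is eliminated by forming
$$
z=M^{\mathsf T}\big(y_L-F_x\tilde H^+H^{\mathsf T}\Sigma_R^{-1}y_R\big)\sim\mathcal N(M^{\mathsf T}F_aa,\Sigma_P),\qquad
\Sigma_P=M^{\mathsf T}\big(\Sigma_L+F_x\tilde H^+F_x^{\mathsf T}\big)M. \tag{1}
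$$
By [1, Lemma 3.3], the generalized likelihood ratio statistic for the hypothesis $a=0$ is noncentral $\chi^2$, with $q$ degrees of freedom and noncentrality (SNR) $\lambda$ given by
$$
\lambda=a^{\mathsf T}\Lambda a,\qquad \Lambda=F_a^{\mathsf T}M\Sigma_P^{-1}M^{\mathsf T}F_a,\qquad q=\mathrm{Rank}(M^{\mathsf T}F_a)=\mathrm{Rank}(\Lambda). \tag{2}
$$
We write $q_k,\Lambda_k,\lambda_k$ for these quantities under $\mathcal M^{(k)}$.

*Assumption 1:* $q_1,q_2\ge1$, and both tests have false alarm probability $\alpha\in(0,1)$. $\square$

The first part only excludes mechanisms under which no attack affects $z$. Let $\nu=q/2$, and let $t=G_\nu^{-1}(1-\alpha)$ be half of the detection threshold. In terms of $\xi=\lambda/2$, the Poisson mixture formula gives the detection probability as
$$
\beta(\xi)=1-e^{-\xi}\sum_{j\ge0}\frac{\xi^j}{j!}\,G_{\nu+j}(t). \tag{3}
$$
Since $G_{\nu+j}(t)-G_{\nu+j+1}(t)=t^{\nu+j}e^{-t}/\Gamma(\nu+j+1)$, differentiation yields
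$$
\beta'(\xi)=\kappa\,e^{-\xi}\,Y_{\nu+1}(t\xi),\qquad
\kappa\triangleq\frac{t^\nu e^{-t}}{\Gamma(\nu+1)},\qquad
Y_b(u)\triangleq\sum_{j\ge0}\frac{u^j}{j!\,(b)_j}. \tag{4}
$$
Thus $\beta$ is entire, $\beta'>0$ on $[0,\infty)$, and $\beta$ maps $[0,\infty)$ onto $[\alpha,1)$. Let $\nu_k,t_k,\kappa_k,\beta_k$ correspond to $q_k$. The threshold in our results is
$$
\rho=\rho(\alpha)\triangleq\frac{\kappa_2}{\kappa_1}
=\frac{\Gamma(\nu_1+1)}{\Gamma(\nu_2+1)}\,\frac{t_2^{\nu_2}}{t_1^{\nu_1}}\,e^{t_1-t_2}. \tag{5}
$$
It depends only on $q_1,q_2,\alpha$, and it equals $1$ when $q_1=q_2$.

### 3.2. Detection of weak attacks

We first compare the two tests to second order at zero SNR. In this subsection, a dot denotes a derivative with respect to $\alpha$. Since $G_\nu'(t)=\nu\kappa/t$, we have
$$
\dot t=-\frac{t}{\nu\kappa}<0,\qquad \dot\kappa=\frac{t-\nu}{\nu},\qquad \ddot\kappa=\frac{\dot t}{\nu}. \tag{6}
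$$
The standard tail estimate and power series of the incomplete gamma function give
$$
t\sim\log(1/\alpha)\quad\text{and}\quad \kappa\sim\alpha t/\nu\qquad\text{as }\alpha\to0, \tag{7}
$$
$$
1-\alpha=\kappa\sum_{j\ge0}\frac{t^j}{(\nu+1)_j}. \tag{8}
$$
If $q_1>q_2$, then $t_2$ is a convex increasing function of $t_1$, by Lemma A.1 in the Appendix. Since $t_1$ decreases with $\alpha$,
$$
\theta\triangleq\dot t_2/\dot t_1\quad\text{is positive and nonincreasing in }\alpha. \tag{9}
$$

**Lemma 3.1 (Dependence of the threshold on the false alarm probability).** *If $q_1>q_2$, then $\rho$ is continuous and strictly decreasing on $(0,1)$, with $\rho(0^+)=q_1/q_2$ and $\rho(1^-)=1$.*

*Proof:* The limits follow from (7) and (8). Suppose that $\rho(\alpha_1)<c<\rho(\alpha_2)$ for some $\alpha_1<\alpha_2$. The function $\kappa_2-c\kappa_1$ then has the pattern $(-,+)$, and it tends to zero at both ends of $(0,1)$. Hence, its first derivative has the pattern $(-,+,-)$, and its second derivative has the pattern $(+,-)$. By (6), the second derivative equals $\dot t_1(\theta/\nu_2-c/\nu_1)$. As $\dot t_1<0$, this contradicts (9). Therefore $\rho$ is nonincreasing. It is real analytic and not constant, so it is strictly decreasing. $\blacksquare$

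**Lemma 3.2 (Curvature at zero SNR).** *Let $W_k=\beta_k''(0)/\beta_k'(0)^2$. If $q_1>q_2$, then $W_1>W_2$ for every $\alpha\in(0,1)$.*

*Proof:* We drop the index $k$ for the moment. From (4) and (6),
$$
W=\frac{t-\nu-1}{(\nu+1)\kappa},\qquad
\dot W=-\frac{t+(t-\nu-1)(t-\nu)}{\nu(\nu+1)\kappa^2}=-\frac{(t-\nu)^2+\nu}{\nu(\nu+1)\kappa^2}.
$$
Using the identity $(\nu+1)[(t-\nu)^2+\nu]-\nu(t-\nu-1)^2=t^2$, we obtain
$$
\dot W+W^2=-\frac{t^2}{\nu(\nu+1)^2\kappa^2}=-\frac{\nu}{(\nu+1)^2}\,\dot t^{\,2}.
$$
Let $c_k=\nu_k/(\nu_k+1)^2$, $\Delta=W_1-W_2$ and $J(\alpha)=\exp\int_{1/2}^\alpha(W_1+W_2)$. Subtracting the equations for $k=1,2$ gives
$$
\frac{d}{d\alpha}(J\Delta)=J\,\dot t_1^{\,2}\,\big(c_2\theta^2-c_1\big). \tag{10}
$$

Next, we show that $\Delta>0$ near both ends of $(0,1)$. As $\alpha\to0$, (7) gives $\alpha W_k\to\nu_k/(\nu_k+1)$, and this limit is larger for $k=1$. As $\alpha\to1$, we have $t_k\to0$, and (8) gives
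$$
(1-\alpha)W_k=-1+\frac{t_k^2}{(\nu_k+1)^2(\nu_k+2)}+O(t_k^3),\qquad
t_k\sim\big[\Gamma(\nu_k+1)(1-\alpha)\big]^{1/\nu_k}.
$$
Since $\nu_1>\nu_2$, we get $t_2/t_1\to0$, and so $\Delta>0$ near $\alpha=1$.

If $\Delta\le0$ at some interior point, then the derivative of $J\Delta$ has the pattern $(-,+)$. This is impossible by (9) and (10). $\blacksquare$

### 3.3. The break-even SNR

For $q_1>q_2$, define the *break-even curve* $g:[0,\infty)\to[0,\infty)$ by
$$
\beta_1\big(g(\lambda)/2\big)=\beta_2(\lambda/2).
$$
Let $P_D^{(k)}(a)=\beta_k(\lambda_k/2)$ be the probability of detecting $a$ under $\mathcal M^{(k)}$. Since $\beta_1$ is strictly increasing,
$$
P_D^{(1)}(a)-P_D^{(2)}(a)\quad\text{has the sign of}\quad\lambda_1-g(\lambda_2). \tag{11}
$$
The graph of $g$ is the boundary between the two regions that are computed numerically in [1, Section 6].

**Theorem 3.3 (Concavity of the break-even curve).** *Let $q_1>q_2\ge1$ and $\alpha\in(0,1)$. Then $g$ is strictly concave, and $g(\lambda)/\lambda$ decreases strictly from $\rho$ to $1$ as $\lambda$ increases from $0$ to $\infty$. In particular, $\lambda<g(\lambda)<\rho\lambda$ for all $\lambda>0$, and neither constant can be improved.*

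*Proof:* It suffices to prove the statements for $h(\xi)=g(2\xi)/2=\beta_1^{-1}(\beta_2(\xi))$. By (4), $h$ is real analytic on a neighborhood of $[0,\infty)$. Differentiating $\beta_1\circ h=\beta_2$ twice, and using Lemmas 3.1 and 3.2, we get
$$
h(0)=0,\qquad h'(0)=\rho>1,\qquad h''(0)=\frac{\kappa_2^2}{\kappa_1}\,(W_2-W_1)<0. \tag{12}
$$
For a line $\ell(\xi)=r\xi+s$ with $r\ge1$ and $s>0$, the functions $\ell-h$ and $\beta_1\circ\ell-\beta_2$ have the same sign on $[0,\infty)$. By Lemma A.2 in the Appendix, $\ell-h$ does not have the pattern $(+,-,+,-)$. If $r=1$, it does not have the pattern $(+,-,+)$ either.

First, we show that $h'\ge1$. Otherwise, $f(\xi)=h(\xi)-\xi$ fails to be nondecreasing, so $f(\xi_2)<m\triangleq\max_{[0,\xi_2]}f$ for some $\xi_2>0$. By (12), $m>0$. Choose $s$ with $\max\{0,f(\xi_2)\}<s<m$. Then $s-f$ is positive at $0$, negative at a maximizer of $f$ on $[0,\xi_2]$, and positive at $\xi_2$. This is the pattern excluded for $r=1$.

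Next, suppose that $h''>0$ somewhere, and let $\xi_*=\inf\{\xi\ge0:h''(\xi)>0\}$. By (12), $\xi_*>0$. The zeros of $h''$ are isolated, so $h''>0$ on $(\xi_*,\xi_*+\varepsilon]$ for some $\varepsilon>0$. The tangent $\ell_0$ to $h$ at $\xi_*$ therefore satisfies
$$
\ell_0(0)=-\int_0^{\xi_*}\xi\,h''(\xi)\,d\xi>0,\qquad \ell_0(\xi_*+\varepsilon)<h(\xi_*+\varepsilon).
$$
For small $\delta>0$, the line $\ell(\xi)=\ell_0(\xi)+\delta(\xi-\xi_*)$ still has $\ell(0)>0$ and $\ell(\xi_*+\varepsilon)<h(\xi_*+\varepsilon)$, and its slope exceeds $1$. Moreover, $\ell-h$ vanishes at $\xi_*$ with derivative $\delta$. Thus $\ell-h$ is positive at $0$, negative just before $\xi_*$, positive just after $\xi_*$, and negative at $\xi_*+\varepsilon$. This pattern is excluded, so $h''\le0$. Since the zeros of $h''$ are isolated, $h$ is strictly concave, and $h(\xi)/\xi$ decreases strictly from $h'(0)=\rho$.

Finally, we compute the limit at infinity. We have $G_{\nu+j}(t)\le t^{\nu+j}/(\Gamma(\nu+1)\,j!)$, so (3) gives
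$$
(1-\alpha)e^{-\xi}\le1-\beta(\xi)\le\frac{t^\nu}{\Gamma(\nu+1)}\,e^{-\xi+2\sqrt{t\xi}} .
$$
Hence $-\log(1-\beta_k(\xi))\sim\xi$ for $k=1,2$, which implies $h(\xi)/\xi\to1$. $\blacksquare$

The theorem says that the relative cost of additional degrees of freedom is highest for the weakest attacks. An SNR gain that covers this cost near zero covers it at every magnitude.

## 4. Detection performance vs privacy trade-off

We say that the trade-off is *uniform* if $P_D^{(1)}(a)\ge P_D^{(2)}(a)$ for all $a\in\mathbb R^{n_1T}$. An attack with $P_D^{(2)}(a)>P_D^{(1)}(a)$ exhibits what [1] calls a *counter trade-off*. For $q_1>q_2$ and $1<r<\rho$, Theorem 3.3 shows that the equation $g(\lambda)=r\lambda$ has exactly one positive solution. We denote it by $\lambda^*(r)$.

**Theorem 4.1 (Exact condition for the trade-off).** *Let $\mathcal M^{(1)},\mathcal M^{(2)}$ be any two sets of mechanisms that satisfy Assumption 1, and let $\rho$ be given by (5).*

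*(i) The trade-off is uniform at the false alarm probability $\alpha$ if and only if*
$$
\Lambda_1\ge\rho(\alpha)\,\Lambda_2. \tag{13}
$$

*(ii) The trade-off is uniform at every $\alpha\in(0,1)$ if and only if*
$$
\Lambda_1/q_1\ge\Lambda_2/q_2. \tag{14}
$$

*(iii) Let $q_1>q_2$, let $a$ be an attack with $\lambda_2>0$, and set $r=\lambda_1/\lambda_2$. Then $P_D^{(1)}(a)-P_D^{(2)}(a)$ is positive if $r\ge\rho$, is negative if $r\le1$, and has the sign of $\lambda_2-\lambda^*(r)$ if $1<r<\rho$.*

*Proof:* (i) By (4), for any fixed $a$,
$$
P_D^{(k)}(\gamma a)=\alpha+\tfrac12\gamma^2\kappa_k\,a^{\mathsf T}\Lambda_ka+O(\gamma^4)\qquad\text{as }\gamma\to0.
$$
A uniform trade-off therefore implies $\kappa_1\Lambda_1\ge\kappa_2\Lambda_2$, which is (13). Conversely, assume (13). Comparing ranks gives $q_1\ge q_2$. If $q_1=q_2$, then $\beta_1=\beta_2$ and $\lambda_1\ge\lambda_2$, and the claim follows. If $q_1>q_2$, Theorem 3.3 gives $\lambda_1\ge\rho\lambda_2\ge g(\lambda_2)$, and the claim follows from (11).

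(ii) Each of (13) and (14) implies $q_1\ge q_2$, and they coincide if $q_1=q_2$. If $q_1>q_2$, then $\sup_\alpha\rho(\alpha)=q_1/q_2$ by Lemma 3.1. Thus (13) holds for all $\alpha$ exactly when (14) holds.

(iii) By (11), the difference has the sign of $r-g(\lambda_2)/\lambda_2$. The three cases follow from Theorem 3.3. $\blacksquare$

By part (i), the single matrix $\kappa\Lambda$ determines how a mechanism ranks against all others over the whole attack space. This includes mechanisms whose shared subspaces are not nested, to which [1, Theorem 5.1] does not apply. By part (ii), the relevant quantity for a guarantee at all false alarm probabilities is the SNR per degree of freedom. In part (iii), scaling an attack leaves $r$ unchanged. Hence, the ranking changes at most once as the attack grows, and any change is in favor of the test with more degrees of freedom. (If $q_1=q_2$ or $\lambda_2=0$, scaling clearly does not change the ranking.)

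### 4.1. Ordered privacy mechanisms

For ordered sets of mechanisms, [1, Theorem 5.1] and its proof give
$$
\mathrm{Im}(M^{(2)})\subseteq\mathrm{Im}(M^{(1)}),\qquad q_1\ge q_2,\qquad
\mu_{\min}\triangleq\inf_{a:\,\lambda_2>0}\frac{\lambda_1}{\lambda_2}\ge1. \tag{15}
$$
We define $\mu_{\min}$ by this quotient because the pencil $(\Lambda_1,\Lambda_2)$ may be singular. If $q_1=q_2$, then (13) always holds, which recovers [1, Corollary 5.3]. The next result settles the remaining case.

**Corollary 4.2 (Three regimes).** *Let the sets of mechanisms be ordered, with $q_1>q_2\ge1$. The trade-off is uniform if and only if $\mu_{\min}\ge\rho(\alpha)$. More precisely:*

*(i) If $\mu_{\min}\ge q_1/q_2$, it is uniform for every $\alpha$.*

*(ii) If $1<\mu_{\min}<q_1/q_2$, it is uniform if and only if $\alpha\ge\alpha^*$, where $\alpha^*$ is the unique solution of $\rho(\alpha^*)=\mu_{\min}$. For $\alpha<\alpha^*$, the values of $\lambda_2$ at which some attack exhibits a counter trade-off form the bounded interval $(0,\lambda^*(\mu_{\min}))$.*

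*(iii) If $\mu_{\min}=1$, then for every $\alpha$ and every value $\lambda_2>0$, some attack with this SNR exhibits a counter trade-off.*

*Proof:* Condition (13) is equivalent to $\mu_{\min}\ge\rho(\alpha)$, so the statements on uniformity follow from Lemma 3.1. Any attack with $\lambda_2>0$ can be scaled to a prescribed positive $\lambda_2$ without changing $\lambda_1/\lambda_2$. By (11), a counter trade-off thus occurs at the value $\lambda_2$ if and only if $\lambda_2>0$ and $\mu_{\min}<g(\lambda_2)/\lambda_2$. Theorem 3.3 completes the proof. $\blacksquare$

Next, we express the condition through the system and privacy parameters.

**Corollary 4.3 (Conditions on the system parameters).** *Let the sets of mechanisms be ordered, and let Assumption 1 hold.*

*(i) If $\mathrm{Rank}(F_x)<\mathrm{Rank}(F_a)$, then $\mu_{\min}=1$, and the trade-off is uniform if and only if $q_1=q_2$.*

*(ii) If $F_a$ has full row rank, then the trade-off is uniform if and only if*
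$$
(M^{(2)})^{\mathsf T}F_x\big[(\tilde H^{(2)})^+-(\tilde H^{(1)})^+\big]F_x^{\mathsf T}M^{(2)}
\ \ge\ (\rho-1)\,(M^{(2)})^{\mathsf T}\big[\Sigma_L+F_x(\tilde H^{(1)})^+F_x^{\mathsf T}\big]M^{(2)}. \tag{16}
$$

*Proof:* (i) By the rank condition, there is an attack $a$ such that $p\triangleq\Sigma_L^{-1}F_aa\ne0$ and $F_x^{\mathsf T}p=0$. For any mechanism, the definition of $M$ gives $p=M\eta$ for some $\eta$. By (1), $\Sigma_P\eta=M^{\mathsf T}\Sigma_Lp=M^{\mathsf T}F_aa$. Hence, by (2),
$$
\lambda=\eta^{\mathsf T}M^{\mathsf T}F_aa=p^{\mathsf T}\Sigma_Lp>0.
$$
This value does not depend on the mechanism, so $\mu_{\min}=1$. The claim follows from (15), Theorem 4.1(i) and Corollary 4.2.

(ii) By (15), $M^{(2)}=M^{(1)}P$ for some $P$. Since $(M^{(1)})^{\mathsf T}F_a$ has full row rank, (13) is equivalent to
$$
(\Sigma_P^{(1)})^{-1}\ge\rho\,P(\Sigma_P^{(2)})^{-1}P^{\mathsf T}.
$$
With $Z=\sqrt\rho\,(\Sigma_P^{(1)})^{1/2}P(\Sigma_P^{(2)})^{-1/2}$, this reads $ZZ^{\mathsf T}\le I$. It is equivalent to $Z^{\mathsf T}Z\le I$, that is, to $\Sigma_P^{(2)}\ge\rho\,P^{\mathsf T}\Sigma_P^{(1)}P$. Substituting (1) gives (16). $\blacksquare$

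In case (i), some attack can be detected equally well with any amount of shared data, so every loss of degrees of freedom helps against it. In case (ii), the left side of (16) is the noise that the additional privacy brings into the remaining processed measurements. The counter trade-off disappears exactly when this noise is at least $\rho-1$ times the noise already present.

### 4.2. Attacks with known structure and minimum energy

An operator may care only about large attacks that enter through specific channels. We describe the channels by a nonzero subspace $\mathrm{Im}(B)$, where $B$ has $m$ orthonormal columns, and we leave the detectors unchanged. Let
$$
s(r)\triangleq\sup_{\lambda\ge0}\,\big(g(\lambda)-r\lambda\big)\in[0,\infty].
$$
The function $s$ is convex, and $s(r)=0$ for $r\ge\rho$ by Theorem 3.3.

**Theorem 4.4 (Exact condition for large attacks).** *Let $q_1>q_2\ge1$ and $E>0$. Then $P_D^{(1)}(a)\ge P_D^{(2)}(a)$ for all $a\in\mathrm{Im}(B)$ with $\|a\|^2\ge E$ if and only if there exists $r\in[1,\rho]$ with $s(r)<\infty$ and*
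$$
E\,B^{\mathsf T}(\Lambda_1-r\Lambda_2)B\ge s(r)\,I_m. \tag{17}
$$

*Proof:* If (17) holds, each such attack satisfies $\lambda_1\ge r\lambda_2+s(r)\ge g(\lambda_2)$, and (11) applies.

For the converse, we use a separation argument as in the S-procedure. Let
$$
\mathcal K=\{(\lambda_2,\lambda_1):a\in\mathrm{Im}(B),\ \|a\|^2=E\},\qquad
\mathcal R=\{(u,v):u>0,\ v<g(u)\}.
$$
These sets are disjoint by (11). The set $\mathcal R$ is open and unbounded, and it is convex by Theorem 3.3.

We claim that $\mathcal R$ does not meet the convex hull of $\mathcal K$. For $m=1$, $\mathcal K$ is a point. For $m\ge3$, $\mathcal K$ is convex by Brickman's theorem [9], which states that two real quadratic forms map the unit sphere of $\mathbb R^m$, $m\ge3$, onto a convex set. For $m=2$, $\mathcal K$ is an affine image of a circle, so it is a point, a segment or an ellipse. A connected unbounded set cannot meet the inside of an ellipse without meeting the ellipse. This proves the claim.

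Hence, there exist $(c_1,c_2)\neq0$ and $d$ such that $c_1u+c_2v\ge d$ on $\mathcal K$ and $c_1u+c_2v<d$ on $\mathcal R$. Letting $v\to-\infty$ shows that $c_2\ge0$.

If $c_2=0$, then $c_1<0$ and $d\ge0$. Thus $\lambda_2=0$ on $\mathrm{Im}(B)$, and (17) holds with $r=\rho$.

If $c_2>0$, normalize $c_2=1$ and set $r=-c_1$. The inequality on $\mathcal R$ gives $s(r)\le d$, which forces $r\ge1$ because $g(u)\ge u$. The inequality on $\mathcal K$ then gives (17). If $r>\rho$, we can replace $r$ with $\rho$, since $s(r)=s(\rho)=0$ and $\Lambda_2\ge0$. $\blacksquare$

The attacks in Theorem 4.4 form a nonconvex set, yet (17) is a convex feasibility problem in one scalar variable.

## 5. Numerical Example

Let $N=2$, $T=1$, $A_1=0$, $B_1=C_1=C_2=I_n$, and $\Sigma_{w_1}=\Sigma_{v_1}=\Sigma_{v_2}=\frac13I_n$. Under $\mathcal M^{(1)}$, Subsystem 2 shares all of its outputs without artificial noise. Under $\mathcal M^{(2)}$, it shares the first $n'$ outputs, where $1\le n'<n$, and adds noise with covariance $\sigma^2I_{n'}$. These mechanisms are ordered, and (1) and (2) give
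$$
q_1=n,\qquad q_2=n',\qquad \Lambda_1=I_n,\qquad \Lambda_2=\frac{\mathrm{diag}(I_{n'},0)}{1+\sigma^2},\qquad \mu_{\min}=1+\sigma^2 .
$$
All three regimes of Corollary 4.2 occur as $\sigma$ varies. The trade-off is uniform if and only if $\sigma^2\ge\rho-1$, and it is uniform for every $\alpha$ if and only if $\sigma^2\ge n/n'-1$. The table lists rounded values of (5).

| $(q_1,q_2)$ | $\rho(0.05)$ | $\rho(0.01)$ | $q_1/q_2$ |
|---|---|---|---|
| $(2,1)$ | 1.53 | 1.62 | 2 |
| $(18,12)$ | 1.26 | 1.28 | 1.5 |
| $(18,6)$ | 1.90 | 1.98 | 3 |

The last two rows have the degrees of freedom of the IEEE 39-bus example in [1, Section 6], where $\alpha=0.05$. In that example, each of the two private mechanisms outperforms full sharing against some attack exactly when its $\mu_{\min}$ is below the corresponding threshold, approximately $1.26$ and $1.90$.

## 6. Conclusion

For the model and the $\chi^2$ detector of [1], and mechanisms that leave some attack detectable, we reduced the comparison over all attacks to one explicit matrix inequality. The reason is that the break-even SNR is concave, so the weakest attacks decide the comparison. Our results assume known noise covariances. With estimated covariances the tests become $F$ tests, whose break-even curve is not covered here.

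## APPENDIX

**Lemma A.1 (van Zwet [8]).** *If $\nu_1>\nu_2>0$, then $G_{\nu_2}^{-1}\circ G_{\nu_1}$ is convex on $(0,\infty)$.*

The proof of the next lemma combines a Sturm-type Wronskian comparison with the multiplier argument used to prove Descartes' rule of signs.

**Lemma A.2.** *Let $q_1>q_2\ge1$, $r\ge1$ and $s>0$. On $[0,\infty)$, the function $D(\xi)=\beta_1(r\xi+s)-\beta_2(\xi)$ does not have the pattern $(+,-,+,-)$. If $r=1$, it does not have the pattern $(+,-,+)$.*

*Proof:* Let $b_k=\nu_k+1$, $c=r-1\ge0$ and $\omega=s/r>0$. Define
$$
U(\xi)=Y_{b_1}\big(rt_1(\xi+\omega)\big),\qquad Y(\xi)=Y_{b_2}(t_2\xi),\qquad V(\xi)=e^{c\xi}Y(\xi).
$$
By (4), for $\xi\ge0$,
$$
D'=e^{-r\xi}\,V\Big(r\kappa_1e^{-s}\,\frac UV-\kappa_2\Big). \tag{18}
$$
The series in (4) satisfies $uY_b''+bY_b'=Y_b$, so
$$
(\xi+\omega)U''+b_1U'=rt_1U,\qquad \xi Y''+b_2Y'=t_2Y. \tag{19}
$$

Let $j_{\nu,n}$ be the positive zeros of the Bessel function $J_\nu$. For $\nu>0$, the product formula [10, §15.41] states that
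$$
Y_{\nu+1}(-u^2/4)=\Gamma(\nu+1)(u/2)^{-\nu}J_\nu(u)=\prod_{n\ge1}\big(1-u^2/j_{\nu,n}^2\big).
$$
Thus $Y(\xi)=\prod_n(1+\xi/\zeta_n)$, where $\zeta_n=j_{\nu_2,n}^2/(4t_2)$ is positive and increasing, and $\sum_n1/\zeta_n=Y'(0)=t_2/b_2$. Together with (19), this gives, for $\xi>-\zeta_1$,
$$
\frac{Y'}{Y}=\sum_n\frac1{\xi+\zeta_n},\qquad
\frac{Y''}{Y}=\frac{t_2-b_2Y'/Y}{\xi}=\sum_n\frac{b_2}{\zeta_n(\xi+\zeta_n)}, \tag{20}
$$
where the case $\xi=0$ follows by continuity.

Let $\xi_0=-\min\{\omega,\zeta_1\}<0$. The functions $\xi+\omega$, $U$ and $V$ are positive on $(\xi_0,\infty)$. On $[\xi_0,\infty)$, define
$$
\Omega=(\xi+\omega)^{b_1}(U'V-UV').
$$
For $\xi>\xi_0$, $\Omega$ has the sign of $(U/V)'$. Further,
$$
\Omega(\xi_0)\le0. \tag{21}
$$
Indeed, $\Omega(\xi_0)=0$ if $\xi_0=-\omega$. Otherwise, $V(\xi_0)=0$, $V'(\xi_0)\ge0$ and $U(\xi_0)>0$.

By (19), on $(\xi_0,\infty)$,
$$
\Omega'=(\xi+\omega)^{b_1-1}\,UV\,R,\qquad R\triangleq rt_1-\frac{(\xi+\omega)V''+b_1V'}{V}. \tag{22}
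$$
We substitute $V'/V=c+Y'/Y$, $V''/V=c^2+2cY'/Y+Y''/Y$ and (20) to obtain
$$
R=rt_1-b_1c-c^2(\xi+\omega)-\sum_n\frac{b_1+(\xi+\omega)(2c+b_2/\zeta_n)}{\xi+\zeta_n}.
$$
The terms of this series and their derivatives are $O(1/\zeta_n)$, locally uniformly in $\xi$. Hence,
$$
R'=-c^2+\sum_n\frac{\phi(\zeta_n)}{(\xi+\zeta_n)^2},\qquad
\phi(\zeta)\triangleq b_1-b_2+2c\omega+\frac{b_2\omega}{\zeta}-2c\zeta .
$$

We claim that $R'$ does not have the pattern $(-,+)$ on $(\xi_0,\infty)$. If $c=0$, then $\phi>0$, and so $R'>0$. If $c>0$, then $\phi$ is strictly decreasing on $(0,\infty)$ and has a single zero $\zeta_*$. When $\zeta_*\le\zeta_1$, we have $R'<0$. When $\zeta_*>\zeta_1$, we have $\xi+\zeta_*>0$, and we write
$$
(\xi+\zeta_*)^2R'=-c^2(\xi+\zeta_*)^2+\sum_n\phi(\zeta_n)\Big(\frac{\xi+\zeta_*}{\xi+\zeta_n}\Big)^2 .
$$
If $\zeta_n<\zeta_*$, then $\phi(\zeta_n)>0$ and the squared ratio decreases with $\xi$. If $\zeta_n>\zeta_*$, then $\phi(\zeta_n)<0$ and the squared ratio increases. Every term on the right is therefore nonincreasing, which proves the claim.

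Now suppose that $D$ has the pattern $(+,-,+,-)$. Since $D(\xi)\to0$ as $\xi\to\infty$, $D'$ has the pattern $(-,+,-,+)$. By (18), $(U/V)'$ and hence $\Omega$ have the pattern $(+,-,+)$ on $(0,\infty)$. By (21), $\Omega'$ has the pattern $(+,-,+)$ on $(\xi_0,\infty)$, and so does $R$ by (22). Then $R'$ has the pattern $(-,+)$, which contradicts the claim.

Finally, let $r=1$, and suppose that $D$ has the pattern $(+,-,+)$. The same steps show that $D'$ has the pattern $(-,+,-)$, that $\Omega$ has the pattern $(+,-)$, and that $R$ has the pattern $(+,-)$. This contradicts $R'>0$. $\blacksquare$
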